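# The Price of an Unknown Byzantine Fraction in Distributed Sparse Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which guarantees for Byzantine-robust sparse linear regression survive when the Byzantine fraction $\alpha$ is unknown. Suppose that $m$ machines hold $n$ observations each, the target is $s$-sparse in $\mathbb R^d$, and the noise has $p\ge2$ moments. Not knowing $\alpha$ costs nothing by itself. If it is also unknown whether the noise has further moments, the minimax rate remains attainable exactly when $m\lesssim n^{p-2}s\log d$. If instead the noise level is unknown, the threshold is $m\lesssim n^{1-2/p}s\log d$. If the sparsity is unknown, the $\ell_2$ rate survives, but the $\ell_1$ rate loses a factor of up to $(m/\log d)^{1/4}$. These results follow from a necessary and sufficient condition for attainability, which is sharp up to constants. The upper bounds use an aggregation rule that takes the $n$th root of the empirical characteristic function of the local gradients.

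## 1 Introduction

An extreme report from a worker has two possible explanations. The worker may be Byzantine, or it may be honest and hold a rare observation from a heavy-tailed law. The server should discard the report in the first case. In the second case, discarding it creates bias. Robust methods usually settle this conflict with a tuning parameter computed from the Byzantine fraction $\alpha$.

Wang, Zhang and Li (2026) study both sources of outliers in sparse learning. With $N=mn$, their bounds for pseudo-Huber regression, once the iterations have converged, are

$$
\sqrt{\frac{s\log d}{N}}+\beta\sqrt{\frac{s\log d}{n}}
\qquad\text{and}\qquad
\sqrt{\frac{s\log d}{N}}+\alpha\sqrt{\frac sn}+\frac{\sqrt s}{n}.
\tag{1}
$$

The first uses a mean trimmed at a level $\beta\ge\alpha$, and comes with an $\ell_1$ bound. The second uses the median and a penalty that depends on $\alpha$. They leave adaptation to $\alpha$ open, as do Wang, Sun, Li and Li (2026).

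Two lines of earlier work bear on this question. The first concerns rates. Yin et al. (2018) proved the lower bound $\alpha/\sqrt n$. They also showed that the median needs no knowledge of $\alpha$, at the price of an extra term $1/n$ per coordinate. That term comes from normal approximation; see also Minsker (2019) and Tu et al. (2021). The contamination term is $\alpha/\sqrt n$ for discrete distributions (Qiao and Valiant, 2018) and $\sqrt{\alpha/n}$ under bounded covariance (Zhu et al., 2023). For $n=1$ and $p$ moments it is $\alpha^{1-1/p}$ (Lugosi and Mendelson, 2021). Ng, Berrett and Yu (2026) study batch contamination under privacy constraints.

The second line concerns adaptation. When the contamination level is the only unknown, the method of Lepski (1991) removes the need to know it (Dalalyan and Minasyan, 2022; Jain, Orlitsky and Ravindrakumar, 2022). Obstructions are known for confidence intervals (Luo and Gao, 2024), and for adapting to the confidence level when the variance is unknown (Devroye et al., 2016). The ambiguity between contamination and heavy tails is itself classical. To our knowledge, its effect on adaptation in a distributed system has not been determined.

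In this paper, we characterize the error guarantees that a single procedure can meet simultaneously. Under the three moments assumed by Wang, Zhang and Li, adaptation to $\alpha$ and the tail is free up to $m\asymp ns\log d$. Adaptation to $\alpha$ and the noise level is free only up to $m\asymp n^{1/3}s\log d$. We also show that a term of order $1/n$ is unavoidable: every procedure that is optimally robust under Gaussian noise for all $\alpha$ incurs it on some *uncorrupted* law with three moments. With $p$ moments the unavoidable term is $n^{-(p-1)/2}$, and we give an aggregation rule that attains it.

Section 2 describes the model. Section 3 gives the algorithm and the results, and Section 4 discusses their limits. All proofs are in the supplement.

### Notations

We write $[m]=\{1,\dots,m\}$ and $\mathrm i=\sqrt{-1}$. Vector norms are denoted by $\|\cdot\|_q$, and $\|\cdot\|_0$ counts nonzero entries. For random variables, $\|\cdot\|_{L_p}$, $\|\cdot\|_{\psi_1}$ and $\|\cdot\|_{\psi_2}$ are the $L_p$, sub-exponential and sub-Gaussian norms. Two numbers $K\ge2$ and $\bar p\ge2$ are fixed throughout. The constants $c,C,C_0,\dots$, and those hidden in $\lesssim$ and $\asymp$, depend only on $K$ and $\bar p$.

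## 2 Problem Background

Each of $m$ machines holds $n$ independent observations from

$$
y=\langle\theta^\star,x\rangle+\varepsilon,\qquad \mathbb E[\varepsilon\mid x]=0 .
$$

The noise may be heteroscedastic and asymmetric. Machine 1 is honest and acts as the server. A *procedure* is any randomized interactive protocol after which the server outputs an estimate.

An *attack of level $\alpha$* selects at most $\alpha m$ of the other machines and controls their messages. It may use the true law and all the data. The attack is *static* if the selected set is independent of the data, as in the analysis of Wang, Zhang and Li. Our upper bounds hold for all attacks. Our lower bounds allow unlimited communication and computation, and those for the $\ell_2$ error use only static attacks.

## 3 Main Results

We first define the aggregation rule. Let $J=\lceil\bar p/2\rceil$, and let $\nu_1,\dots,\nu_J$ solve the Vandermonde system $\sum_j\nu_jj^{2l-1}=\mathbf 1\{l=1\}$, $l\in[J]$. The bounded function $\psi(u)=\sum_j\nu_j\sin(ju)$ equals $u+O(|u|^{2J+1})$ near zero. Hence

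$$
|\psi(u)-u|\le C|u|^p\qquad(u\in\mathbb R,\ 2\le p\le\bar p).
\tag{2}
$$

For example, $J=2$ gives $\psi(u)=\frac43\sin u-\frac16\sin2u$.

Given reports $z_1,\dots,z_m$ and a level $M>0$, let $z_0$ be their median. Let $D$ be the $\lceil3m/4\rceil$th smallest of the numbers $|z_k-z_0|$, and let $H$ be the smallest integer power of two with $H\ge\max\{M,4JnD\}$. The *Fourier mean* is

$$
\operatorname{fmean}_M\{z_k\}=z_0+H\sum_{j=1}^J\nu_j\operatorname{Im}\big(\widehat\Phi_j^{1/n}\big),
\qquad
\widehat\Phi_j=\frac1m\sum_{k=1}^m e^{\mathrm i jn(z_k-z_0)/H},
$$

where the root is the principal one.

Byzantine reports move $\widehat\Phi_j$ by at most $2\alpha$. The $n$th root reduces this error to order $\alpha/n$ and recovers the characteristic function of a single observation. The server can therefore limit the influence of individual observations that it never sees, without any normal approximation. Such roots have been used for density estimation from grouped data (Meister, 2007). Bahmani (2021) used empirical characteristic functions for robust mean estimation.

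We insert this rule into iterative hard thresholding (Jain, Tewari and Kar, 2014; Liu et al., 2020). Scalar estimates are combined over a set $\mathcal W$ of directions, as in Lugosi and Mendelson (2021). Put $\lambda=1/(8K^2)$ and $L=1+\lceil(4\lambda)^{-2}\rceil$, and let $A$ be a large constant.

> **Algorithm 1: Sparse learning with Fourier-mean aggregation**
>
> **Input:** a working sparsity $r$, a level $M$, and one of two options.
>
> *Option I:* $\mathcal W$ consists of a minimal $1/2$-net of the unit sphere on each set of $(L+1)r$ coordinates. Set $\gamma=1$ and $\kappa=r\log d$.
>
> *Option II:* $\mathcal W$ is the standard basis. Set $\gamma=\sqrt r$ and $\kappa=\log d$.
>
> Start from $\theta_0=0$. For $t=0,\dots,T-1$, where $T=\lceil2\lambda^{-1}\log N\rceil$:
>
> 1. Each honest machine $k$ sends its local gradient $g_k=n^{-1}\sum_i x_i(x_i^\top\theta_t-y_i)$.
> 2. With $M_t=M+A\gamma(1-\lambda)^t$, the server computes
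> $$\widetilde g\in\arg\min_g\max_{w\in\mathcal W}\big|\langle w,g\rangle-\operatorname{fmean}_{M_t}\{\langle w,g_k\rangle\}\big|.$$
> 3. It keeps the $Lr$ entries of $\theta_t-\widetilde g/K$ that are largest in magnitude, clips them to $[-1,1]$, and rounds them to multiples of $1/(dN^2)$. It broadcasts the result $\theta_{t+1}$.
>
> **Output:** $\widehat\theta_{r,M}=\theta_T$.

### 3.1 Error Bounds for the Fourier Mean

The difficulty of an instance is described by an *index*

$$
a=(\alpha,p,\sigma,s)\in[0,1/5]\times[2,\bar p]\times[1/N,1]\times[\bar s].
$$

**Assumption A.** The attack has level $\alpha$, and the following hold for every unit vector $w$.

- (A1) $\|\theta^\star\|_0\le s$ and $\|\theta^\star\|_2\le1$.
- (A2) $\|\langle w,x\rangle\|_{\psi_2}\le K$, and the eigenvalues of $\Sigma=\mathbb E[xx^\top]$ lie in $[1/K,K]$.
- (A3) $\|\varepsilon\langle w,x\rangle\|_{L_p}\le\sigma$.

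**Assumption B.** We have $\bar s\le\sqrt d$ and $N\le d^K$. For a sufficiently large $C$, we have $n\ge C$ and $m\ge C\bar s\log d$.

**Remark 1.** The norm bound in (A1) takes the place of an initial estimator. Up to a constant, (A3) follows from $\mathbb E[|\varepsilon|^p\mid x]\le\sigma^p$. The condition on $m$ selects the range in which contamination matters, since for $m\lesssim s\log d$ the sampling error already exceeds a multiple of $1/\sqrt n$. Assumption B is in force from now on. In particular, $d$ is large.

**Theorem 1.** *Suppose that Assumption A holds. With probability at least $1-1/d$, the following holds simultaneously for both options, all attacks, all $q\in[1,2]$, all $r\in[s,2\bar s]$ with $n\ge C_0^2\gamma^2$, and all $M\in[C_0\gamma\sigma,N]$:*

$$
\|\widehat\theta_{r,M}-\theta^\star\|_q\le C r^{\frac1q-\frac12}\gamma
\left[\sigma\sqrt{\frac\kappa N}+\frac{\sigma\alpha}{\sqrt n}
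+M\Big(\frac\alpha n+\frac\kappa N\Big)+\frac{\sigma^p}{M^{p-1}}\right].
\tag{3}
$$

**Remark 2.** Take $\sigma=1$, $r=s$ and $M=\sqrt n$. This choice uses neither $\alpha$ nor $p$. Option II runs in polynomial time and, for $n\ge C_0^2s$, has $\ell_2$ error of order at most

$$
\sqrt{s\log d/N}+\alpha\sqrt{s/n}+\sqrt s\,n^{-(p-1)/2}.
$$

This equals the second bound in (1) at $p=3$ and improves on it for $p>3$. Option I also removes $\sqrt s$ from the last two terms. The median has no such gain from higher moments: the median of an average of $n$ standard exponential variables is $1-(1+o(1))/(3n)$.

### 3.2 Attainable Guarantees

Fix $q\in[1,2]$ and a set $\mathcal A$ of indices, which expresses what the server knows. A procedure *attains* a function $R:\mathcal A\to(0,\infty)$ if, for every $a\in\mathcal A$ and every instance satisfying Assumption A with index $a$, its $\ell_q$ error is at most $R(a)$ with probability at least $3/4$.

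For two indices $a,b$, put $\alpha_*=\alpha_a\vee\alpha_b$ and $s_*=s_a\vee s_b$, and define

$$
\omega(a,b)=s_*^{\frac1q-\frac12}\left[(\sigma_a\wedge\sigma_b)\Big(\sqrt{\frac{s_*\log d}{N}}+\frac{\alpha_*}{\sqrt n}\Big)
+\max_{e\in\{a,b\}}\sigma_e\Big(\frac{\alpha_*}{n}\Big)^{1-1/p_e}\right].
$$

This quantity plays the role of the between-class modulus of Cai and Low (2005).

**Theorem 2.**

1. *If a procedure attains $R$, then $R(a)+R(b)\ge c\,\omega(a,b)$ for all $a,b\in\mathcal A$. For $q=2$, this holds even if only static attacks are allowed.*
2. *Suppose that $s$ or $\sigma$ is constant on $\mathcal A$, and that $R(a)+R(b)\ge\omega(a,b)$ for all $a,b\in\mathcal A$. Then some procedure attains $CR$, with failure probability at most $1/d$. It uses $O(\log N)$ rounds, in each of which a worker sends $O(\log^2N)$ vectors in $\mathbb R^d$.*

Taking $\mathcal A=\{a\}$ gives the benchmark, namely the minimax rate when the index is known:

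$$
\rho(a):=\omega(a,a)=\sigma s^{\frac1q-\frac12}\left[\sqrt{\frac{s\log d}{N}}+\frac\alpha{\sqrt n}+\Big(\frac\alpha n\Big)^{1-1/p}\right].
$$

The *cost of adaptation* $\Gamma$ is the infimum of the factors for which $\Gamma\rho$ is attainable on $\mathcal A$.

**Corollary 1.** *Let the listed parameters range over all their allowed values, with the others known. Then $\Gamma$ has the following order.*

| Unknown | Loss | Cost of adaptation |
|---|---|---|
| $\alpha$ | any $\ell_q$ | $1$ |
| $\alpha$ and $p\in[p_0,\bar p]$ | $\ell_2$ | $1+\Big(\dfrac{m}{n^{p_0-2}\,s\log d}\Big)^{1/(2p_0)}$ |
| $\alpha$ and $\sigma$ | $\ell_2$ | $1+\Big(\dfrac{m}{n^{1-2/p}\,s\log d}\Big)^{1/2}$ |
| $\alpha$ and $s$ | $\ell_2$ | $1$ |
| $\alpha$ and $s$ | $\ell_1$ | $\min\{\sqrt{\bar s},\,(m/\log d)^{1/4}\}$ |

*The second row is for $m\le n^{\bar p-2}s\log d$. For larger $m$, that cost is of order $(N/(s\log d))^{(\bar p-p_0)/(2p_0(\bar p-1))}$.*

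The next result expresses the conflict as a bias on uncorrupted data.

**Theorem 3.** *Let $\sigma=1$, fix $s$, and let $1\le\Lambda\le m$.*

1. *Suppose that, under Gaussian design and independent Gaussian noise, a procedure attains the $\ell_2$ error $\Lambda(\sqrt{s\log d/N}+\alpha/\sqrt n)$ against static attacks for every $\alpha\le1/5$. Then for each $p\in[2,\bar p]$ there is a law satisfying (A1)–(A3) on which, with no Byzantine machine,*
$$
\|\widehat\theta-\theta^\star\|_2\ge c(\Lambda\sqrt n)^{1-p}-\Lambda\sqrt{s\log d/N}
$$
*with probability at least $0.7$.*
2. *Option I with $r=s$ and $M=\Lambda\sqrt n$ attains, for all $\alpha$ and $p$, an $\ell_2$ error of order*
$$
\Lambda\big(\sqrt{s\log d/N}+\alpha/\sqrt n\big)+(\Lambda\sqrt n)^{1-p}.
$$

**Remark 3.** For $p=3$, the law in part 1 has standard Gaussian design and $\mathbb E|\varepsilon|^3\le C$, as in the assumptions of Wang, Zhang and Li. With constant $\Lambda$, its error stays of order at least $1/n$ once $m\gg ns\log d$. The first bound in (1) has no such term because its proof treats $\theta^\star$ as a stationary point of the population pseudo-Huber loss. That property holds for conditionally symmetric noise, but does not follow from $\mathbb E[\varepsilon\mid x]=0$. The lower bound in the last row of the table uses only Gaussian noise, so it also applies to pseudo-Huber and median regression.

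## 4 Discussion

Whether a procedure can do without $\alpha$ depends on what else it knows. For the $\ell_2$ error, Theorem 2 identifies a single obstruction. Honest outliers of frequency $\alpha/n$ land on about $\alpha m$ machines, so Byzantine workers can reproduce them exactly. For the $\ell_1$ error there is a further obstruction: the workers can fabricate a weak signal spread over many coordinates. A tuning method that knows neither $\alpha$ nor $s$ cannot tell that signal from a real one.

Several questions remain. The sufficiency part of Theorem 2 needs $s$ or $\sigma$ to be known, although necessity does not. Option I takes exponential time, and the polynomial-time Option II loses a factor $\sqrt s$ in the contamination and bias terms. For static attacks and $q<2$ we do not have a full characterization. Section B recovers the last row of the table for such attacks up to a factor $\sqrt{\log m}$. It would also be useful to know how much additional trusted data restores free adaptation.

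---

**Organization of the Supplement.** Section A fixes notation. Section B treats static attacks under $\ell_1$ loss. Section C proves the main results.

## A Definitions and Additional Notation

Let $\mathcal G_r$ be the set of $Lr$-sparse vectors with entries in $[-1,1]\cap(dN^2)^{-1}\mathbb Z$. It contains every iterate, and $\log|\mathcal G_r|\lesssim r\log d$. Write $d_t=\|\theta_t-\theta^\star\|_2$ and

$$
\eta=\frac\alpha n+\frac\kappa N\le\frac1n,\qquad
E(M)=\sigma\sqrt{\frac\kappa N}+\frac{\sigma\alpha}{\sqrt n}+M\eta+\sigma^pM^{1-p}.
$$

In the lower bounds, $\underline\sigma$ is the smaller of the noise levels under comparison. We let $P_\theta$ be the law of

$$
x\sim N(0,I_d),\qquad y=\langle\theta,x\rangle+\sigma_0\xi,\qquad \sigma_0=c_0\underline\sigma,
$$

where $\xi$ is standard normal and independent of $x$. The constant $c_0$ is chosen so that $\|\sigma_0\xi\langle w,x\rangle\|_{L_{\bar p}}\le\underline\sigma/2$ for unit $w$. Finally, $v_s$ is a unit vector with $s$ equal nonzero entries, so that $\|v_s\|_q=s^{1/q-1/2}$.

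## B Static Attacks under $\ell_1$ Loss

The argument below uses the one-sided likelihood-ratio idea of Luo and Gao (2024).

**Proposition 1.** *Suppose that $n\ge\log m$ and that only static attacks are allowed. The $\ell_1$ cost of adapting to $\alpha$ and $s$ is at least $c\min\{\sqrt{\bar s},(m/\log d)^{1/4}\}/\sqrt{\log m}$.*

*Proof.* Let $s=\min\{\bar s,\lfloor\sqrt{m/\log d}\rfloor\}$ and $\delta=c\sigma/\sqrt{n\log m}$. Let $\mathbf X$ be a local design matrix and put $u=\delta\|\mathbf Xv_s\|_2/\sigma_0$. Under $P_0^n$, the log-likelihood ratio of $P_{\delta v_s}^n$ is $u\xi-u^2/2$, with $\xi$ standard normal.

Outside an event of probability $m^{-2}$, we have $\|\mathbf Xv_s\|_2\le C\sqrt n$ and $|\xi|\le C\sqrt{\log m}$. There the likelihood ratio is at least $0.999$ if $c$ is small. Let $\widetilde P$ be $P_0^n$ conditioned on this good event. Then $P_{\delta v_s}^n\ge(1-1/500)\widetilde P$. Replacing $P_0^n$ by $\widetilde P$ on all machines changes probabilities by at most $1/m$.

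Let $a$ have Byzantine fraction $1/5$ and sparsity $1$, and let $b$ have fraction $0$ and sparsity $s$. By Lemma 2(ii) below, a static attack under $P_0$ brings the output law within $0.02+1/m$ of the uncorrupted output law under $P_{\delta v_s}$. The two error balls must therefore intersect, so $R(a)+R(b)\ge\delta\sqrt s$. Since $\rho(a)+\rho(b)\asymp\sigma/\sqrt n$, the claim follows. ∎

## C Proofs of Main Results

**Proof Roadmap.** Proposition 2 controls the aggregated gradient, and Proposition 3 turns this control into a recursion that gives Theorem 1. Proposition 4 constructs the heavy-tailed example used in Theorems 2 and 3. The two technical lemmas come last. Lemma 1 is a deterministic bound for the Fourier mean, and Lemma 2 describes the attacks.

### C.1 Proof of the Error Bounds

**Proposition 2.** *With probability at least $1-1/d$, the following holds for both options and all $r\le2\bar s$, $\theta\in\mathcal G_r$, $w\in\mathcal W$ and $M'\in[1/N,d^{K+2}]$. If at most $\alpha m$ of the reports $g_k$ differ from the local gradients at $\theta$, then, with $\Delta=\theta-\theta^\star$,*

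$$
\big|\operatorname{fmean}_{M'}\{\langle w,g_k\rangle\}-\langle w,\Sigma\Delta\rangle\big|
\lesssim E(M')+\frac{\|\Delta\|_2}{\sqrt n}+\frac{\|\Delta\|_2^p}{(M')^{p-1}}.
$$

**Proposition 3.** *On that event, for $r\in[s,2\bar s]$ and $M\in[1/N,N]$,*

$$
d_{t+1}\le(1-4\lambda)d_t+C_1\gamma\left[E(M)+(M_t-M)\eta+\frac{d_t}{\sqrt n}+\frac{d_t^p}{M_t^{p-1}}\right],
$$

*where $C_1\ge1$ does not depend on $A$.*

*Proof of Proposition 2.* Fix $\theta$ and $w$. The variable $X=\langle w,x\rangle(x^\top\theta-y)$ has mean $\mu=\langle w,\Sigma\Delta\rangle$. Write $X-\mu=U+V$, where

$$
U=-\varepsilon\langle w,x\rangle,\qquad V=\langle w,x\rangle\langle x,\Delta\rangle-\mu.
$$

Both terms are centered, with $\|U\|_{L_p}\le\sigma$ and $\|V\|_{\psi_1}\lesssim\|\Delta\|_2$. Thus $\|X-\mu\|_{L_p}\le\tau:=\sigma+C\|\Delta\|_2$. We verify the two conditions of Lemma 1 for the $m$ uncorrupted local averages.

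By the Dvoretzky–Kiefer–Wolfowitz inequality, condition (i) fails with probability at most $2e^{-cm}$.

For condition (ii), let $S_U$ and $S_V$ be the sums of $U$ and $V$ over one machine, and fix a frequency $f>0$. The variable $e^{\mathrm i fS_U}$ is bounded, has variance at most $f^2n\sigma^2$, and does not depend on $\theta$. Apply Bernstein's inequality to its real and imaginary parts. Except with probability $e^{-C'\kappa}$, its average over the machines deviates from its mean by at most

$$
C\big(f\sigma\sqrt{n\kappa/m}+\kappa/m\big).
$$

The increment $e^{\mathrm i f(S_U+S_V)}-e^{\mathrm i fS_U}$ has modulus at most $f|S_V|$, and $\|S_V\|_{\psi_1}\lesssim\sqrt n\|\Delta\|_2$. Since $m\gtrsim r\log d$, the sub-exponential Bernstein inequality bounds the deviation of its average by $Cf\|\Delta\|_2\sqrt{nr\log d/m}$, except with probability $d^{-C'r}$. In both bounds, $C'$ can be made large by increasing $C$. Hence (ii) holds with

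$$
\delta_1=C\Big(\sigma\sqrt{\kappa/N}+\|\Delta\|_2\sqrt{r\log d/N}\Big),\qquad \delta_2=C\kappa/N .
$$

Only $O(\log d)$ frequencies are needed, because the relevant powers of two lie in $[1/N,d^C]$. Also $\log|\mathcal W|\lesssim\kappa$. A union bound makes both conditions uniform; the bound for $e^{\mathrm i fS_U}$ needs no union over $\theta$. Lemma 1 now gives an error of order

$$
\delta_1+(M'+\tau\sqrt n)\eta+\tau^p(M')^{1-p}.
$$

To conclude, use $\sqrt n\,\kappa/N\le\sqrt{\kappa/N}$, $\eta\le1/n$ and $r\log d\le m$. ∎

*Proof of Proposition 3.* Let $z=\theta_t-\widetilde g/K$. Let $S$ be the support of $\theta^\star$, let $\widehat S$ be the retained set, and put $I=S\cup\widehat S$. Every entry of $z$ on $S\setminus\widehat S$ is no larger in magnitude than any entry on $\widehat S\setminus S$. The first set has at most $r$ elements and the second has at least $(L-1)r$. Therefore

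$$
\|z_{S\setminus\widehat S}\|_2\le(L-1)^{-1/2}\|z_{\widehat S\setminus S}\|_2\le4\lambda\|(z-\theta^\star)_I\|_2 .
$$

Clipping does not increase the distance to $\theta^\star$, and rounding adds at most $N^{-2}\le E(M)$. Since $\|I_d-\Sigma/K\|_{\mathrm{op}}\le1-8\lambda$, we get

$$
d_{t+1}\le(1+4\lambda)\Big[(1-8\lambda)d_t+\big\|\big(\widetilde g-\Sigma(\theta_t-\theta^\star)\big)_I\big\|_2\Big]+E(M).
$$

For both options, $\|h_I\|_2\le C\gamma\max_{w\in\mathcal W}|\langle w,h\rangle|$ for every vector $h$. For $h=\widetilde g-\Sigma(\theta_t-\theta^\star)$, the definition of $\widetilde g$ shows that this maximum is at most twice the bound in Proposition 2. That proposition applies because $M_t\le d^{K+2}$ for large $d$. Finally, $E(M_t)\le E(M)+(M_t-M)\eta$. ∎

*Proof of Theorem 1.* Set $A=C_1/\lambda$ and $C_0=2A$. The conditions on $n$ and $M$ give

$$
E(M)\le\frac{2\sigma}{\sqrt n}+\frac Mn+\frac{\sigma^2}{M}\le\frac{M}{A^2\gamma^2}.
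$$

We show by induction that $d_t\le(1-\lambda)^t+A\gamma E(M)$. For $t=0$ this follows from (A1).

If the bound holds at time $t$, then $d_t\le M_t/(A\gamma)$, so $C_1\gamma d_t^pM_t^{1-p}\le\lambda d_t$. From $n\ge A^2\gamma^2$ we also have $C_1\gamma/\sqrt n\le\lambda$ and $C_1A\gamma^2\eta\le\lambda$. Proposition 3 yields

$$
d_{t+1}\le(1-2\lambda)d_t+\lambda(1-\lambda)^t+\lambda A\gamma E(M)
\le(1-\lambda)^{t+1}+A\gamma E(M).
$$

Since $(1-\lambda)^T\le N^{-2}\le E(M)$, this proves (3) for $q=2$. The error vector is $(L+1)r$-sparse, so Hölder's inequality gives the other values of $q$. ∎

### C.2 Proof of the Adaptation Results

**Proposition 4.** *Let $0<\alpha\le1/5$, $p\in[2,\bar p]$ and $\sigma\ge\underline\sigma$. Put $\delta=c_1\sigma(\alpha/n)^{1-1/p}$, where $c_1\le1/2$ is a small constant. For every $\theta$ and every unit vector $v$, there is a law $Q$ with standard Gaussian design and regression vector $\theta+\delta v$ that satisfies (A3) and*

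$$
Q^n\ge(1-\alpha/100)P_\theta^n .
$$

*Proof.* Let $B$ be an independent Bernoulli variable with mean $\pi=\alpha/(100n)$, and define $Q$ by

$$
y=\langle\theta,x\rangle+\sigma_0\xi+(\delta/\pi)B\langle v,x\rangle .
$$

Then $\mathbb E[y\mid x]=\langle\theta+\delta v,x\rangle$, and the noise is $\varepsilon=\sigma_0\xi+(\delta/\pi)(B-\pi)\langle v,x\rangle$. For small $c_1$,

$$
\|\varepsilon\langle w,x\rangle\|_{L_p}\le\sigma/2+C\delta\pi^{1/p-1}\le\sigma.
$$

Finally, $Q\ge(1-\pi)P_\theta$ and $(1-\pi)^n\ge1-\alpha/100$. ∎

*Proof of Theorem 2, part 1.* Suppose that two instances, allowed by $a$ and by $b$, have output laws within $0.04$ in total variation. Their error balls each have probability at least $3/4$, so they intersect. Hence $R(a)+R(b)$ is at least the distance between the two regression vectors.

We treat the three terms of $\omega$ in turn. In Steps 2 and 3 we may assume $\alpha_*>0$. There the index with the larger sparsity receives a multiple of $v_{s_*}$, and the other receives $0$. All vectors used have Euclidean norm at most one.

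**Step 1: the sampling term.** This is the usual Fano bound (Raskutti, Wainwright and Yu, 2011), applied to the index with sparsity $s_*$. Since $s_*\le\sqrt d$, there are at least $e^{cs_*\log d}$ binary vectors of weight $s_*$ with pairwise Hamming distances at least $s_*/2$. Multiply them by $h=c'\sigma_0\sqrt{\log d/N}$. The Kullback–Leibler divergences between the resulting laws $P_\theta^N$ are at most $(c')^2s_*\log d$. For small $c'$, Fano's inequality gives

$$
R(a)+R(b)\gtrsim hs_*^{1/q}\asymp\underline\sigma\,s_*^{1/q}\sqrt{\log d/N}.
$$

**Step 2: the Gaussian term.** Let $\delta=c\,\underline\sigma\alpha_*/\sqrt n$. By Pinsker's inequality,

$$
\mathrm{TV}(P_0^n,P_{\delta v_{s_*}}^n)\le\frac{\sqrt n\,\delta}{2\sigma_0}\le\frac{\alpha_*}{100}.
$$

Apply Lemma 2(i), with the attack placed on the index whose Byzantine fraction is $\alpha_*$. This gives $R(a)+R(b)\ge\delta s_*^{1/q-1/2}$.

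**Step 3: the tail term.** By symmetry it suffices to treat $e=b$. Apply Proposition 4 with $\alpha_*,p_b,\sigma_b$ and $v=v_{s_*}$. Assign $P_\theta$ to $a$ and $Q$ to $b$, taking $\theta=0$ if $s_b=s_*$ and $\theta=-\delta v$ otherwise. Since $\mathrm{TV}(P_\theta^n,Q^n)\le\alpha_*/100$, Lemma 2(i) applies in either direction. It gives

$$
R(a)+R(b)\ge c_1s_*^{1/q-1/2}\sigma_b(\alpha_*/n)^{1-1/p_b}.
$$

**Step 4: static attacks for $q=2$.** Put $\chi(a,b)=\sigma_b(\alpha_a/n)^{1-1/p_b}$. The definitions give

$$
\chi(a,b)\le\omega(a,b)\lesssim\rho(a)+\rho(b)+\chi(a,b)+\chi(b,a).
\tag{4}
$$

Repeat Step 3 with $\alpha_a$ in place of $\alpha_*$, placing the attack on $a$. By Lemma 2(ii) this attack can be static, so $R(a)+R(b)\gtrsim\chi(a,b)$.

The case $b=a$ bounds the third term of $\rho(a)$. Step 1 with $b=a$ bounds the first term and uses no attack. Step 2 with $b=a$ and Lemma 2(iii) bounds the second. Thus $R\gtrsim\rho$, and (4) completes the proof. ∎

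*Proof of Theorem 2, part 2.* We use a selection rule in the manner of Lepski (1991). Run Option I in parallel for all powers of two $r\in[1,2\bar s]$ and $M\in[1/N,N]$. Let $B_b(r,M)$ be the right side of (3), evaluated at the index $b$. Say that a vector $\vartheta$ *fits* $b$ if

$$
\|\vartheta-\widehat\theta_{r,M}\|_q\le B_b(r,M)
\quad\text{for all runs with } r\ge s_b \text{ and } M\ge C_0\sigma_b .
$$

Among the indices in $\mathcal A$ that some vector fits, choose $b$ with $R(b)$ at most twice the infimum. Output a vector $\vartheta$ that fits $b$, or $0$ if no such index exists. The runs have finitely many possible outputs, so this rule is measurable.

Let $a$ be the true index. On the event of Theorem 1, $\theta^\star$ fits $a$, so $R(b)\le2R(a)$. Let $r$ be the smallest power of two with $r\ge s_*$, and put $\eta_*=\alpha_*/n+r\log d/N$. Let $M$ be the smallest power of two with

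$$
M\ge C_0\max_{e\in\{a,b\}}\sigma_e\eta_*^{-1/p_e}.
$$

Since $1/N\le\eta_*\le1$, we have $C_0(\sigma_a\vee\sigma_b)\le M\le2C_0\sqrt N\le N$. This run therefore enters both fitting conditions, and $\|\vartheta-\theta^\star\|_q\le B_a(r,M)+B_b(r,M)$. Moreover,

$$
M\eta_*+\sum_e\sigma_e^{p_e}M^{1-p_e}\lesssim\sum_e\sigma_e\eta_*^{1-1/p_e},
\qquad
\eta_*^{1-1/p_e}\le\Big(\frac{\alpha_*}{n}\Big)^{1-1/p_e}+\sqrt{\frac{r\log d}{N}} .
$$

It follows that

$$
\|\vartheta-\theta^\star\|_q\lesssim s_*^{\frac1q-\frac12}\sum_{e\in\{a,b\}}\sigma_e
\left[\sqrt{\frac{s_*\log d}{N}}+\frac{\alpha_e}{\sqrt n}+\Big(\frac{\alpha_*}{n}\Big)^{1-1/p_e}\right].
$$

If $\sigma_a=\sigma_b$, the right side is of order at most $\omega(a,b)$. If $s_a=s_b$, it is of order at most $\omega(a,a)+\omega(b,b)+\omega(a,b)$. In both cases it is at most $C(R(a)+R(b))\le3CR(a)$. ∎

*Proof of Corollary 1.* Theorem 2 gives

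$$
\Gamma\asymp\sup_{a,b\in\mathcal A}\frac{\omega(a,b)}{\rho(a)+\rho(b)}.
$$

If only $\alpha$ varies, then $\omega(a,b)=\rho(a)\vee\rho(b)$. This proves the first row. For $q=2$, (4) gives

$$
\Gamma\asymp1+\sup_{a,b\in\mathcal A}\frac{\chi(a,b)}{\rho(a)+\rho(b)}.
$$

If $p$ and $\sigma$ are known, then $\chi(a,b)\le\rho(a)$. This proves the fourth row.

For the second and third rows, put $\zeta=\sqrt{s\log d/N}$. In the second row, the last ratio is largest when $p_a=\bar p$, $p_b=p_0$ and $\alpha_b=0$. With $u=\alpha_a/n$, it is then of order

$$
\frac{u^{1-1/p_0}}{\max\{\zeta,\ u\sqrt n,\ u^{1-1/\bar p}\}}.
$$

This expression increases while the denominator equals $\zeta$, and does not increase afterwards. Its maximum is therefore at $u=\min\{\zeta/\sqrt n,\zeta^{\bar p/(\bar p-1)}\}$. This value is allowed, since $nu\le\sqrt{s\log d/m}\le1/5$. The first candidate is the smaller exactly when $m\le n^{\bar p-2}s\log d$. Substitution gives the two stated costs.

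In the third row, the ratio is at most $n^{-(1-1/p)}/\zeta$. This order is reached at $(\alpha_a,\sigma_a)=(1/5,1/N)$ and $(\alpha_b,\sigma_b)=(0,1)$.

For the last row, put $h=\alpha_*/\sqrt n+(\alpha_*/n)^{1-1/p}\lesssim n^{-1/2}$. Then

$$
\frac{\omega(a,b)}{\rho(a)+\rho(b)}
\lesssim1+\frac{\sqrt{s_*}\,h}{h+s_*\sqrt{\log d/N}}
\lesssim1+\min\Big\{\sqrt{s_*},\sqrt{\frac{m}{s_*\log d}}\Big\}.
$$

This is at most the stated cost. That cost is reached at $(\alpha_a,s_a)=(1/5,1)$ and $(\alpha_b,s_b)=(0,\min\{\bar s,\lfloor\sqrt{m/\log d}\rfloor\})$. ∎

*Proof of Theorem 3.* Part 2 follows from (3). For part 1, choose

$$
\alpha=n\Big(\frac{c_1}{2\Lambda\sqrt n}\Big)^p\le\frac15 .
$$

Take $Q$ from Proposition 4 with $\theta=0$, $v=v_1$ and $\sigma=\underline\sigma=1$. Its regression vector has norm

$$
\delta=c_1(\alpha/n)^{1-1/p}=2\Lambda\alpha/\sqrt n\asymp(\Lambda\sqrt n)^{1-p}.
$$

Under $P_0$ and the attack of Lemma 2(ii), the hypothesis gives $\|\widehat\theta\|_2\le\delta/2+\Lambda\sqrt{s\log d/N}$ with probability at least $3/4$. Under $Q$ with no attack, the same event has probability at least $0.73$. On this event the error is at least $\delta/2-\Lambda\sqrt{s\log d/N}$. ∎

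### C.3 Technical Lemmas

**Lemma 1.** *Let $X$ have mean $\mu$ and satisfy $\|X-\mu\|_{L_p}\le\tau$, where $2\le p\le\bar p$. Let $\bar X$ be the average of $n$ independent copies of $X$. Suppose that the numbers $\bar X_1,\dots,\bar X_m$ have the following properties.*

- *(i) Their empirical distribution and the law of $\bar X$ differ by at most $0.01$ on every interval.*
- *(ii) For all $f=j/H$, where $j\in[J]$ and $H\in[M,2M+160J\tau\sqrt n]$ is a power of two,*
$$
\Big|\frac1m\sum_ke^{\mathrm i fn\bar X_k}-\mathbb Ee^{\mathrm i fn\bar X}\Big|\le n(\delta_1f+\delta_2).
$$

*If $z_k=\bar X_k$ for all but at most $\alpha m$ indices, with $\alpha\le1/5$, then*

$$
|\operatorname{fmean}_M\{z_k\}-\mu|\lesssim\delta_1+(M+\tau\sqrt n)\Big(\frac\alpha n+\delta_2\Big)+\tau^pM^{1-p}.
$$

*Proof.* The numbers $z_0,D,H$ are fixed throughout, and probabilities refer only to $X$ and $\bar X$.

By Chebyshev's inequality and (i), at least $0.78m$ reports lie within $10\tau/\sqrt n$ of $\mu$. Hence $|z_0-\mu|\le10\tau/\sqrt n$ and $D\le20\tau/\sqrt n$. In particular, $H$ lies in the range covered by (ii). In the other direction, (i) gives

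$$
\mathbb P(|\bar X-z_0|\le D)\ge0.75-0.2-0.01=0.54 .
$$

Let $\varphi(f)=\mathbb Ee^{\mathrm i f(X-z_0)}$. For $0\le f\le J/H$ we have $fnD\le1/4$, so

$$
\operatorname{Re}\big(\varphi(f)^n\big)=\mathbb E\cos\big(fn(\bar X-z_0)\big)\ge0.54\cos(1/4)-0.46>1/20 .
$$

On this interval, the ratio of $\varphi(f)$ to the principal root of $\varphi(f)^n$ is continuous and takes values among the $n$th roots of unity. It equals $1$ at $f=0$, so it equals $1$ throughout.

We also have $\operatorname{Re}\widehat\Phi_j\ge\frac34\cos(1/4)-\frac14>1/20$. On the half-plane $\operatorname{Re}z\ge1/20$, the principal root $z^{1/n}$ is $(20/n)$-Lipschitz. Therefore (ii) gives

$$
\big|\widehat\Phi_j^{1/n}-\varphi(j/H)\big|\le20\Big(\frac{2\alpha}{n}+\frac{j\delta_1}{H}+\delta_2\Big).
$$

Thus the Fourier mean is within $C[\delta_1+H(\alpha/n+\delta_2)]$ of

$$
z_0+H\sum_j\nu_j\operatorname{Im}\varphi(j/H)=z_0+H\,\mathbb E\,\psi\Big(\frac{X-z_0}{H}\Big).
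$$

By (2), this number differs from $\mu$ by at most $CH^{1-p}\mathbb E|X-z_0|^p\lesssim\tau^pM^{1-p}$. ∎

The last lemma is a coupling argument. Its third part is the mixture construction of Chen, Gao and Ren (2018).

**Lemma 2.** *Let $\mathsf P$ and $\mathsf Q$ be laws for the data of one machine, with $\mathrm{TV}(\mathsf P,\mathsf Q)\le\alpha/100$ and $0<\alpha\le1/5$. Fix a procedure.*

- *(i) Under $\mathsf P$, some attack of level $\alpha$ brings the output law within $0.02$, in total variation, of the uncorrupted output law under $\mathsf Q$.*
- *(ii) If $\mathsf Q\ge(1-\alpha/100)\mathsf P$, this attack can be static.*
- *(iii) There are static attacks of level $\alpha$, one under $\mathsf P$ and one under $\mathsf Q$, whose output laws are within $0.04$.*

*Proof.* For (i), couple the data of each machine maximally with a copy of law $\mathsf Q$, independently across machines. Mark a machine if its two data sets differ. The server is marked with probability at most $0.002$. By Markov's inequality, more than $\alpha m$ machines are marked with probability at most $0.01$. If either event occurs, corrupt no one. Otherwise, let the marked workers follow the protocol on their copies. The execution then coincides with an uncorrupted execution under $\mathsf Q$.

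For (ii), write $\mathsf Q=(1-\alpha/100)\mathsf P+(\alpha/100)\mathsf R$. Mark each machine with probability $\alpha/100$, independently of the data, and draw the copy of a marked machine from $\mathsf R$. The same argument applies.

For (iii), the probability measure $(\mathsf P\vee\mathsf Q)/(1+\mathrm{TV}(\mathsf P,\mathsf Q))$ dominates both $(1-\alpha/100)\mathsf P$ and $(1-\alpha/100)\mathsf Q$. Apply (ii) twice. ∎
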